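# Causal Discovery from Confounded Discrete Data: An Exact Threshold for Hidden Compact Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Telling cause from effect for two categorical variables requires an assumption on the mechanism. The hidden compact representation model of Cai et al. (2018) assumes that the cause acts through a summary with few values. Its identifiability theorem excludes hidden common causes. In this paper we allow a hidden confounder with $K$ states to act on the cause, on the summary and on the effect, and we determine exactly how large $K$ may be. Suppose that the cause has $n$ values, the effect has $l$ values, and the summary has at most $r$ values. Then the direction is generically identifiable in every such model if and only if

$$K<\min\left\{\frac{n(r-1)+r}{r^2},\ \frac{nl}{n+r(l-1)}\right\}.$$

The competing explanations may contain confounders of any finite size, and neither $K$ nor $r$ has to be known. We also give a necessary and sufficient condition for each individual model, which covers noisy summaries. Finally, we prove consistency of model selection and a finite-sample bound that tolerates misspecification.

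## 1 Introduction

When experiments are unavailable, causal relations have to be inferred from observations. Conditional independence tests cannot orient a single pair of variables, so methods for pairs restrict the mechanism. For discrete data, the restrictions include additive noise [Peters et al., 2010], simple exogenous noise [Kocaoglu et al., 2017], ordinal regression after relabeling [Ni, 2022], and uniform channels [Figueiredo and Oliveira, 2023]. Ni [2026] gives a recent survey.

In the Hidden Compact Representation (HCR) model of Cai et al. [2018], the effect $Y$ depends on the cause $X$ through a many-to-one summary $Y'=f(X)$. They prove that, if no two columns of $P(Y|X)$ are proportional, the reverse direction has no such summary. It therefore needs more parameters and eventually has a lower BIC score. Qiao et al. [2021] carry the model over to graphs on more variables.

Cai et al. leave confounding as future work, and even a binary confounder removes the asymmetry that they use. Consider a variant of their food poisoning example in which the records come from several kitchens, and the kitchen is not recorded. Kitchens differ in what they serve, in which dishes are contaminated, and in how their customers react. Within each kitchen, the dish matters only through contamination. In the pooled table, however, all dishes generally have different outcome distributions, so neither direction has a compact representation.

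Existing treatments of discrete confounding answer other questions. Janzing et al. [2011] and Sgouritsa et al. [2013] detect simple common causes from the geometry or rank of a distribution. Chalupka et al. [2016] classify pairs under a prior, with an error that remains positive even when the table is known. Kobayashi et al. [2024] model confounding by an unrestricted table and do not orient a confounded pair. Mazaheri et al. [2023] recover a Markov equivalence class under a latent class confounder, which leaves a pair unoriented. We know of no earlier identifiability theorem for HCR with a hidden confounder.

We show that a different asymmetry survives pooling. The polynomial constraints of a model for $X\to Y$ are preserved by linear operations on the columns of the joint table. Those of a model for $Y\to X$ are preserved by linear operations on the rows. The only constraints that the two directions can generically share are therefore rank constraints. This use of invariance is related in spirit to the group-theoretic view of generic mechanisms of Besserve et al. [2018].

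The contributions are 1) the exact sizes of the reverse models that can reproduce a generic mechanism (Theorem 1), 2) a necessary and sufficient condition for identifiability (Theorem 2), 3) the exact threshold on the number of confounder states, which is our main result (Theorem 3), and 4) asymptotic and finite-sample guarantees (Theorems 4 and 5).

## 2 Confounded Hidden Compact Representation Model

Let $X\in[n]$ and $Y\in[l]$, with $n,l\ge2$. A hidden confounder $U\in[K]$ has an arbitrary joint distribution with $X$. In the first stage, $Y'=f_U(X)$ for *encoders* $f_1,\dots,f_K:[n]\to[r]$. In the second stage, $Y$ is drawn given $(U,Y')$. The observed table is

$$P(x,y)=\sum_{u=1}^K P(U=u,X=x)\,P\big(Y=y\mid U=u,\,Y'=f_u(x)\big). \tag{1}$$

Fixing the encoders gives a model of *type* $(K,r)$. The model is *causal* if some encoder is non-constant. The case $K=1$ is HCR. If all encoders are constant, we obtain the pure confounding model $C_K: X\leftarrow U\to Y$.

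It is convenient to work in a larger class. A *forward model* $M$ has a hidden variable $H$ with $R$ states, and a nonempty set of reachable states for each $x$. Every state is reachable from some $x$. The model consists of the tables

$$P=AB. \tag{2}$$

The first stage $A$ is an $n\times R$ joint distribution of $(X,H)$ that vanishes on unreachable pairs. The second stage $B$ is any $R\times l$ row-stochastic matrix. Equation (1) is the case $H=(U,Y')$, with $R\le Kr$. Equation (2) also covers noisy encoders.

A *reverse model* is defined by exchanging $X$ and $Y$, so its tables have the form $(A'B')^\top$. Each $C_K$ is both a forward and a reverse model, and its two parametrizations differ by a diffeomorphism of their interiors. "Almost every" refers to Lebesgue measure on the parameters.

The effective number of parameters $d(M)$ is the dimension of the set $M$. For HCR with $r$ hidden values it is $n-1+r(l-1)$, as in Cai et al. [2018]. In general it is the generic rank of the Jacobian of (2) [Geiger et al., 1996], so it can be computed at a random parameter.

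Let $V(M)$ be the real Zariski closure of the products (2), where $A$ is any real matrix with the prescribed zeros and $B$ is any real matrix. Products with positive free entries are Zariski dense in $V(M)$, and they are positive multiples of tables in $M$. Hence $\dim V(M)=d(M)+1$. For the standard facts on semialgebraic dimension used here and below, see Bochnak et al. [1998, Section 2.8].

Let $\mathcal V_\rho$ be the irreducible variety of $n\times l$ matrices of rank at most $\rho$, and put

$$D(\rho)=\dim\mathcal V_\rho-1=\rho(n+l-\rho)-1,\qquad \rho(M)=\min\{\max_A\operatorname{rank}A,\ l\}.$$

Since $V(M)\subseteq\mathcal V_{\rho(M)}$, we have

$$d(M)\le D(\rho(M)), \tag{3}$$

with equality exactly when $V(M)=\mathcal V_{\rho(M)}$. In that case we call $M$ *saturated*. For example, $C_\rho$ is saturated and has dimension $D(\rho)$ when $\rho\le\min(n,l)$.

Given independent observations $(x_i,y_i)_{i=1}^m$, the BIC score of a model is

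$$\mathcal L^*(M)=\max_{Q\in M}\sum_{i=1}^m\log Q(x_i,y_i)-\frac{d(M)}2\log m .$$

We use it as follows.

1. Fix finite lists of forward and reverse models, each containing $C_1,\dots,C_{\min(n,l)}$. Let $\Delta$ be the best forward score minus the best reverse score.
2. Report $X\to Y$ if $\Delta>\frac14\log m$, report $Y\to X$ if $\Delta<-\frac14\log m$, and report no direction otherwise.

## 3 Identifiability

We begin by determining which reverse models can reproduce a forward mechanism. The first stage does not have to be generic.

**Theorem 1.** *Fix a first stage $A$ with positive row sums, and let $\rho=\min\{\operatorname{rank}A,l\}$.*

*(a) For almost every $B$, every reverse model $M'$ that contains $P=AB$ has $d(M')\ge D(\rho)$. If $M'$ has type $(K',r')$, then also*

$$K'r'\ge\rho\qquad\text{and}\qquad K'\big(l+r'(\rho-1)\big)\ge l\rho. \tag{4}$$

*(b) Conversely, if (4) holds, then some reverse model of type $(K',r')$ contains $AB$ for all $B$ in a nonempty open set.*

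*Proof of (a).* Choose $\rho$ linearly independent rows of $A$ and scale each to have sum one. Call the resulting matrix $A_0$, and let $C=A_0B$. Since $A_0$ has a right inverse, $B\mapsto C$ is an affine surjection from $\{B:B\mathbf 1=\mathbf 1\}$ onto

$$\mathcal A=\{C\in\mathbb R^{\rho\times l}:C\mathbf 1=\mathbf 1\}.$$

Null subsets of $\mathcal A$ therefore have null preimages.

Fix a reverse model $M'$. For every $n\times n$ matrix $T$ we have $T(A'B')^\top=(A'B'T^\top)^\top$. Thus $V(M')$ is stable under left multiplication. Define

$$\mathcal Z=\left\{C\in\mathbb R^{\rho\times l}:\begin{pmatrix}C\\0\end{pmatrix}\in V(M')\right\}.$$

The rows of $A_0B$ are multiples of rows of $P$, so $P\in M'$ implies $A_0B\in\mathcal Z$. The set $\mathcal Z$ is algebraic and stable under row scaling. There are two cases.

If $\mathcal Z$ does not contain $\mathcal A$, then $\mathcal Z\cap\mathcal A$ is null in $\mathcal A$. Hence $P\notin M'$ for almost every $B$.

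If $\mathcal Z$ contains $\mathcal A$, then $\mathcal Z=\mathbb R^{\rho\times l}$, because the row scalings of elements of $\mathcal A$ are dense. Left multiplication then gives $V(M')\supseteq\mathcal V_\rho$.

There are countably many reverse models. So, for almost every $B$, every reverse model containing $P$ satisfies $V(M')\supseteq\mathcal V_\rho$, and hence $d(M')\ge D(\rho)$.

Suppose that such a model has type $(K',r')$. Comparing ranks gives $K'r'\ge\rho$. Moreover, the first $\rho$ rows of the real products $(A'B')^\top$ form a Zariski dense subset of $\mathbb R^{\rho\times l}$. They depend on the $lK'$ free entries of $A'$ and on at most $K'r'$ vectors in $\mathbb R^\rho$. We may take these vectors on the unit sphere by absorbing their lengths into $A'$. Therefore $lK'+K'r'(\rho-1)\ge l\rho$. $\square$

For $K'=1$ and $\rho\ge2$, condition (4) says $r'\ge l$. This is the conclusion of Theorem 1 of Cai et al. [2018], now obtained for generic confounded or noisy mechanisms. The proof of part (b), like those of the theorems below, is in the supplementary material.

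Once confounders are admitted, we cannot ask that no competing model contain $P$. Even an unconfounded HCR table is reproduced by $X\leftarrow Y'\to Y$, with special parameters. We therefore use the generic notion of identifiability.

**Definition.** A Borel set of tables *separates* $M$ from $M'$ if it contains the table of almost every parameter of $M$ and excludes the table of almost every parameter of $M'$. A forward model is *identifiable* if one set separates it from every reverse model.

The reverse models include every $C_K$. Identifiability thus rules out both reverse causation and pure confounding. Write $d_\to(P)$ and $d_\leftarrow(P)$ for the least dimension of a forward and of a reverse model containing $P$.

**Theorem 2.** *For a forward model $M$, the following are equivalent.*

*(i) $M$ is identifiable.*

*(ii) $M$ is not saturated.*

*(iii) For every $A$ of maximal rank with positive row sums, and almost every $B$, every reverse model containing $AB$ has more effective parameters than $M$.*

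*The single set $\{P:d_\to(P)<d_\leftarrow(P)\}$ separates every identifiable forward model from every reverse model.*

Condition (ii) can be tested for given encoders by one Jacobian computation. Usually the encoders are unknown, so we want a condition on the cardinalities alone.

**Theorem 3.** *Let $2\le r\le n$ and*

$$K^*(n,l,r)=\min\left\{\frac{n(r-1)+r}{r^2},\ \frac{nl}{n+r(l-1)}\right\}.$$

*Every causal model of type $(K,r)$ is identifiable if and only if $K<K^*(n,l,r)$. If $n=l$ and $K\ge K^*$, then some causal model of type $(K,r)$ cannot be separated even from its mirror image, the reverse model with the same encoders.*

For $K=1$ the inequality reduces to $r<n$, the compactness assumption of Cai et al. For square tables and a binary summary it reads $K<(n+2)/4$. The tolerated number of confounder states then grows linearly with the alphabet.

The next theorem passes from tables to samples.

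**Theorem 4.** *Suppose that the true model is listed in the procedure of Section 2. For almost every parameter, the following hold with probability one for all large $m$. The procedure does not report a wrong direction. It reports the true direction if the true model is not saturated. It reports no direction if the true model is pure confounding.*

Below the threshold, the procedure therefore decides consistently among $X\to Y$, $Y\to X$ and no causal link.

Our last theorem shows that the asymmetry is quantitative, and that the model need not hold exactly. Let $\hat P$ be the empirical table, and let $\|\cdot\|$ be the operator norm. The $\tau$-rank of a matrix is its number of singular values above $\tau$. Let $T_X$ be the least $\tau$-rank of a submatrix formed by $\lceil n/2\rceil$ rows of $\hat P$. Define $T_Y$ in the same way from $\lceil l/2\rceil$ columns. The variable with the smaller statistic is declared the cause.

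**Theorem 5.** *Consider a causal model of type $(K,r)$ with $R\le l/4$ hidden states, all of positive probability. Let the nonzero singular values of $A$ be at least $\sigma>0$. Let $B$ be obtained by normalizing the rows of a matrix with independent entries in $[0,1]$, each having a density bounded by $L$. For $\delta\in(0,1)$ put*

$$\gamma=\frac{\sigma\,\delta^{4/l}}{288\,L\sqrt{Rl}},$$

*and take $\tau\in[\gamma/4,\gamma/2]$. With probability at least $1-\delta$ over $B$, the following holds. Let the sample come from any table $P^*$ with $\|P^*-AB\|\le\gamma/8$ whose marginal probabilities are at most $\mu$. If*

$$m\ge\left(\frac{128\mu}{\gamma^2}+\frac{11}\gamma\right)\log\frac{n+l}\delta,$$

*then $T_X<T_Y$ with probability at least $1-\delta$.*

The bound is polynomial in $n$, $l$ and $1/\sigma$ for every $K\le l/(4r)$. Suppose that $n=l$, that $K,r,L,\delta$ are fixed, and that the model is balanced in the sense that $\mu=O(1/n)$ and $\sigma=\Omega(n^{-1/2})$. Then $O(n\log n)$ samples suffice, although the table has $n^2$ cells.

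## 4 Examples

The values in this section follow from the theorems. We report no experiments.

### 4.1 Arbitrary Encoders

Table 1: The largest $K$ for which every causal model of type $(K,r)$ is identifiable.

| $(n,l)$ | $(10,10)$ | $(20,20)$ | $(50,50)$ | $(100,100)$ | $(100,10)$ |
|---|---|---|---|---|---|
| $r=2$ | 2 | 5 | 12 | 25 | 8 |
| $r=3$ | 2 | 4 | 11 | 22 | 7 |
| $r=5$ | 1 | 3 | 8 | 16 | 6 |

### 4.2 Common and Noisy Encoders

Particular encoders can remain identifiable above $K^*$. Theorem 2 has a closed form in two natural cases.

**Corollary 1.** *(a) Suppose that all $K$ encoders equal one non-constant map, whose largest fibre has $s$ elements. The model is identifiable if and only if $K<\min(s,l)$.*

*(b) A forward model with $R\le\min(n,l)$ is identifiable if and only if some set $S$ of values of $X$ reaches fewer than $\min(|S|,R)$ hidden states.*

For instance, take four dishes of which one is contaminated, three diagnoses, and two hidden groups of customers. For generic parameters, unconfounded HCR needs all 11 parameters in both directions. The true confounded model has dimension 10, while every reverse model that fits has dimension 11.

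Part (b) shows that the first stage need not be deterministic. It is enough, for example, that three causes reach only two of at least three hidden states.

## 5 Conclusion

A compact mechanism reveals the causal direction under hidden confounding, for all encoders, exactly when the confounder has fewer than $K^*$ states. For given encoders, the direction is identifiable exactly when the model imposes a polynomial constraint beyond its rank. These guarantees concern generic second stages and finite confounders. Both decision procedures rely on global optimization, and finding efficient versions remains open.

# Supplementary Material

## A Two Lemmas

Both sharpness statements rest on the following construction. Its second inequality can be written $N(\rho-K)\le Kr(\rho-1)$. This is the count that Sitharam et al. [2014] obtain for representing $N$ generic vectors $K$-sparsely in a dictionary of $Kr$ vectors, and they also construct dictionaries that meet it. We need two further properties: the supports must come from $K$ encoders, and the weights must be convex. We give a direct proof.

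**Lemma 1.** *Let $N,K,r,\rho$ be positive integers with $Kr\ge\rho$ and $K(N+r(\rho-1))\ge N\rho$. There are maps $f_1,\dots,f_K:[N]\to[r]$, a nonempty open set $O\subseteq(\mathbb R^{\rho-1})^N$ and a bounded set $\Omega\subseteq\mathbb R^{\rho-1}$ with the following property. Every $(z_i)\in O$ can be written as*

$$z_i=\sum_{u=1}^K\lambda_{iu}\,b_{u,f_u(i)},$$

*where all $b_{u,j}$ lie in $\Omega$ and each $(\lambda_{iu})_u$ is a probability vector.*

*Proof.* If $K\ge\rho$, use constant maps. Let the $K$ points $b_{u,1}$ include the vertices of a simplex, and let $O$ consist of the tuples in its interior.

Now let $q=\rho-K\ge1$ and $R=Kr$. The hypotheses become $R\ge\rho$ and $Nq\le R(\rho-1)$. We identify a point $z$ with the vector $(1,z)\in\mathbb R^\rho$.

*Step 1: the encoders.* Index the points by $i=0,\dots,N-1$ and the hidden states by $\mathbb Z_R$. Define the windows

$$W_i=\{t(i),\dots,t(i)+K-1\}\subseteq\mathbb Z_R,\qquad t(i)=\lfloor iR/N\rfloor .$$

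Since $K$ divides $R$, each window has exactly one element congruent to $u$ modulo $K$. Let $f_u(i)$ be that element. Each $f_u$ takes at most $r$ values.

The formula for $t$ satisfies $t(i+N)=t(i)+R$ on all integers. So any $j\le q$ cyclically consecutive states contain $t(i)$ for at most $\lceil jN/R\rceil$ indices $i$. Also

$$\left\lceil\frac{jN}R\right\rceil\le\left\lceil j+\frac{j(K-1)}q\right\rceil\le j+K-1. \tag{5}$$

*Step 2: a base configuration.* Let $b_h=(1,h,\dots,h^{\rho-1})$ for $h=0,\dots,R-1$. Any $\rho$ of these vectors are independent. For $s\in\mathbb Z_R$ put

$$J_s=\{s,\dots,s+\rho-2\},\qquad I_s=\big\{i:t(i)\in\{s,\dots,s+q-1\}\big\}.$$

If $i\in I_s$, then $W_i$ is an interval of the ordered list $J_s$.

The windows $(W_i)_{i\in I_s}$ satisfy Hall's condition. Indeed, split the union of any subfamily into maximal intervals of $J_s$. An interval of length $w$ offers $w-K+1\le q$ starting points. By (5), it contains the windows of at most $w$ indices.

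These windows therefore have distinct representatives. Consequently the vectors

$$z_i=\sum_{h\in W_i}\lambda_{ih}b_h,\qquad i\in I_s,$$

are independent for generic weights. Choose positive weights for which this holds for every $s$, and rescale so that $\sum_h\lambda_{ih}=1$.

*Step 3: hyperplanes.* Let $\nu_s\ne0$ be orthogonal to all $b_h$ with $h\in J_s$. Since $R\ge\rho$, we have $s-1\notin J_s$, and so $\langle\nu_s,b_{s-1}\rangle\ne0$. For $0\le j\le k\le\rho-2$, the product $\langle\nu_{s+j},b_{s+k-1}\rangle$ is zero if $j<k$ and nonzero if $j=k$. Hence any $\rho-1$ consecutive normals are independent.

*Step 4: perturbation.* Replace each $z_i$ by a nearby $z_i'$ with first coordinate one. Let $\nu_s'$ be the projection of $\nu_s$ onto the orthogonal complement of $\{z_i':i\in I_s\}$. By the independence in Step 2, $\nu_s'\to\nu_s$ as $z'\to z$.

A state $h$ lies in $J_s$ for exactly $\rho-1$ consecutive values of $s$. By Step 3, there is a unique $b_h'$ with first coordinate one that is orthogonal to the corresponding normals $\nu_s'$. Moreover, $b_h'\to b_h$.

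An index $i$ lies in $I_s$ for exactly $q\le\rho-1$ consecutive values of $s$. The corresponding normals $\nu'_s$ are independent, so their orthogonal complement has dimension $K$. It contains $z_i'$ and the $K$ independent vectors $b_h'$, $h\in W_i$. Thus

$$z_i'=\sum_{h\in W_i}\lambda_{ih}'b_h',\qquad \lambda'\to\lambda .$$

For $z'$ near $z$ these weights are positive, and the first coordinate shows that they sum to one. Take $O$ to be a small neighbourhood of $z$, and $\Omega$ a bounded neighbourhood of the points $b_h$. $\square$

**Lemma 2.** *Let $M$ and $M'$ be models of the same dimension $d$. Suppose that a positive-measure set of parameters of $M$ gives tables in $M'$. Then no set separates $M$ from $M'$.*

*Proof.* In either model, call an interior parameter regular if the Jacobian has its maximal rank $d$ there. The regular parameters form a dense open semialgebraic set of full measure. Near each of them, the parametrization is a submersion onto a $d$-dimensional manifold. Their image is semialgebraic and dense in the model, so the rest of the model has dimension less than $d$.

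Apply Fubini's theorem in countably many submersion charts. It shows that a Borel subset of the model has a null preimage if and only if its $d$-dimensional Hausdorff measure is zero.

In particular, $M\cap M'$ has positive Hausdorff measure. A separating set $S$ would make both $M\setminus S$ and $M'\cap S$ null. These two sets cover $M\cap M'$, which is a contradiction. $\square$

## B Proof of Theorem 1(b)

Take encoders $g_1,\dots,g_{K'}$ and sets $O,\Omega$ from Lemma 1, applied to $(l,K',r',\rho)$. Since $l\ge\rho$, we can choose $(z_y)\in O$ that affinely spans $\mathbb R^{\rho-1}$. After translating all points and sets, we may assume $\sum_yz_y=0$. Let $Z$ be the matrix with columns $z_y$.

Let $p=A\mathbf 1$ and $\pi=A^\top\mathbf 1$. The matrix $A-p\pi^\top=A(I-\mathbf 1\pi^\top)$ has rank at least $\rho-1$, and its columns sum to zero. So there is an $R\times(\rho-1)$ matrix $G$ such that $F=AG$ has rank $\rho-1$ and $\mathbf 1^\top F=0$. Define

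$$B_0=\frac1l\big(\mathbf 1\mathbf 1^\top+\varepsilon GZ\big),\qquad \varphi(z)=p+\varepsilon Fz .$$

For small $\varepsilon>0$, the matrix $B_0$ is positive and stochastic. Also, the injective affine map $\varphi$ sends the closure of $\Omega$ to positive probability vectors. In the table $AB_0$, the variable $Y$ is uniform and $P(X\mid Y=y)=\varphi(z_y)$.

Now let $B$ be near $B_0$, and let $c_y=P(X\mid Y=y)$ in the table $AB$. This table has rank at most $\rho$, so the $c_y$ span an affine space of dimension at most $\rho-1$.

Fix $\rho$ indices for which the $z_y$ are affinely independent. Let $\varphi_B$ be the affine map with $\varphi_B(z_y)=c_y$ at those indices. It is close to $\varphi$. Hence it is injective, its image contains every $c_y$, and it sends $\Omega$ to probability vectors.

The points $\varphi_B^{-1}(c_y)$ tend to $z_y$ as $B\to B_0$. For $B$ near $B_0$ they therefore form a tuple in $O$, and Lemma 1 gives

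$$P(X\mid Y=y)=\sum_u\lambda_{yu}\,\varphi_B\big(b_{u,g_u(y)}\big).$$

This is a reverse representation with encoders $g_u$ and with $P(U=u\mid Y=y)=\lambda_{yu}$. $\square$

## C Proof of Theorem 2

Let $\rho=\rho(M)$ and $S=\{P:d_\to(P)<d_\leftarrow(P)\}$. The set $S$ is Borel, since there are countably many models and each is closed. Almost every first stage has maximal rank and positive row sums.

*(ii) implies (iii).* By Theorem 1(a), every reverse model containing $P$ has dimension at least $D(\rho)>d(M)$.

*(iii) implies (i).* By (iii), $P\in S$ for almost every parameter of $M$. Let $M'$ be any reverse model. Apply (3) and Theorem 1(a) with the variables exchanged. For almost every parameter of $M'$, they give

$$d_\leftarrow(P)\le d(M')\le D(\rho(M'))\le d_\to(P).$$

Thus $P\notin S$. This also proves the last assertion of the theorem.

*(i) implies (ii).* Suppose that $M$ is saturated. Then $d(M)=D(\rho)=d(C_\rho)$. The type $(K',r')=(\rho,1)$ satisfies (4), and its only model is $C_\rho$. By Theorem 1(b) and Fubini's theorem, a positive-measure set of parameters of $M$ gives tables in $C_\rho$. Lemma 2 shows that $M$ is not identifiable. $\square$

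## D Proof of Theorem 3

We use the following observation here and in Corollary 1.

$(\ast)$ If a fixed set of at most $\rho(M)$ rows of $A$ is dependent for generic $A$, then $M$ is not saturated.

Indeed, those rows are then dependent for every $A$, hence in every product $AB$, and hence throughout $V(M)$. They are independent in some element of $\mathcal V_{\rho(M)}$.

*Sufficiency.* Let $K<K^*$, let $M$ be causal of type $(K,r)$, and let $a$ be the maximal rank of $A$. By Theorem 2, it suffices to show that $M$ is not saturated.

Suppose first that $a\ge l$. Then $\rho(M)=l$, and the second term of $K^*$ gives

$$d(M)\le nK-1+Kr(l-1)<nl-1=D(l).$$

Suppose now that $a<l$, so that $\rho(M)=a$. Let $s$ be the largest number of values taken by one encoder. Then $2\le s\le r$ and $a\le Ks$. The function $t\mapsto(n(t-1)+t)/t^2$ decreases for $t\ge2$. The first term of $K^*$ therefore gives

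$$a\le Ks<n-\frac ns+1 .$$

Some fibre of that encoder has at most $n/s$ elements. The corresponding column of $A$ has at least $n-n/s>a-1$ prescribed zeros, and hence at least $a$.

Fix $a$ of these zero positions. For generic $A$, the column is a nonzero vector in the $a$-dimensional column space of $A$, and it vanishes at those positions. The corresponding $a$ rows thus have rank at most $a-1$. Now $(\ast)$ applies.

*Necessity.* Let $K\ge K^*$ and $\rho=\min(Kr,n,l)$.

If $K\ge\rho$, then $K\ge\min(n,l)$, because $r\ge2$. Every forward or reverse model of type $(K,r)$ contains $C_K$, which here contains all tables. Both claims follow from Lemma 2, for any non-constant encoders.

Assume that $K<\rho$. We claim that

$$K(n-r)\ge\rho\,(n-Kr). \tag{6}$$

This is clear if $n\le Kr$. Otherwise $\rho=\min(Kr,l)$. The inequality $K\ge K^*$ says that

$$K(n-r)\ge Kr(n-Kr)\qquad\text{or}\qquad K(n-r)\ge l(n-Kr),$$

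and either alternative implies (6).

Inequality (6) rearranges to $K(n+r(\rho-1))\ge n\rho$. So Lemma 1 applies with $N=n$. Let $M$ be the model with the resulting encoders.

For $(z_i)\in O$, real numbers $c_i$ and any $T\in\mathbb R^{\rho\times l}$, set

$$A_{i,(u,f_u(i))}=c_i\lambda_{iu},\qquad B_{(u,j),\cdot}=(1,b_{u,j}^\top)\,T.$$

Then $AB=FT$, where $F$ has rows $c_i(1,z_i^\top)$. These matrices $F$ include a nonempty open subset of $\mathbb R^{n\times\rho}$, so $V(M)\supseteq\mathcal V_\rho$. On the other hand, $\rho(M)\le\min(Kr,n,l)=\rho$. Thus $\rho(M)=\rho$ and $M$ is saturated.

The model is causal, since constant encoders would give rank at most $K<\rho$. By Theorem 2, it is not identifiable.

Finally, let $n=l$. For every $A$ of maximal rank with positive row sums, the proof of Theorem 1(b) applies with $g_u=f_u$. A positive-measure set of parameters of $M$ therefore gives tables in its mirror image. The two models have the same dimension, so Lemma 2 completes the proof. $\square$

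## E Proof of Theorem 4

The likelihood comparison is the usual one for BIC; compare Haughton [1988]. Let $P$ be the true table, and let $\ell(Q)=\sum_i\log Q(x_i,y_i)$. For any model $M$,

$$\ell(\hat P)-\max_{Q\in M}\ell(Q)=m\min_{Q\in M}\mathrm{KL}(\hat P\,\|\,Q).$$

If $P\in M$, the right side lies between $0$ and $m\chi^2(\hat P,P)$. It is therefore $O(\log\log m)$ almost surely, by the law of the iterated logarithm. If $P\notin M$, it grows at least linearly in $m$, by Pinsker's inequality and the closedness of $M$.

Hence, almost surely,

$$\frac{\Delta}{\log m}\to\frac{e_\leftarrow-e_\to}2,$$

where $e_\to$ and $e_\leftarrow$ are the least dimensions of listed forward and reverse models containing $P$. Both are finite, since $C_{\min(n,l)}$ contains every table.

Suppose that the true model $M$ is forward. For almost every parameter, (3) and Theorem 1(a) give

$$e_\to\le d(M)\le D(\rho(M))\le e_\leftarrow .$$

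The limit is thus nonnegative, and it is at least $1/2$ if $M$ is not saturated. The reverse case is symmetric. A pure confounding model belongs to both cases, so its limit is zero. $\square$

## F Proof of Theorem 5

We use two published results.

- *Marginal densities* [Livshyts et al., 2015, Theorem 1.1, sharpening a theorem of Rudelson and Vershynin]. Let a random vector in $\mathbb R^t$ have independent coordinates with densities at most $L$. Its orthogonal projection onto a subspace of dimension $1\le k<t$ has density at most $(\sqrt2L)^k$.
- *Matrix Bernstein inequality* [Tropp, 2012, Theorem 1.6]. Let $Z_i$ be independent centered $n\times l$ matrices with $\|Z_i\|\le b$. Suppose that $\|\sum_i\mathbb EZ_iZ_i^\top\|\le v$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|\le v$. Then
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge w\Big)\le(n+l)\exp\left(-\frac{w^2/2}{v+bw/3}\right).$$

Let $P=AB$ and $a=\operatorname{rank}A$.

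*Rows.* A non-constant encoder has a fibre with at most $n/2$ elements. So some nonzero column of $A$ vanishes on a set of $\lceil n/2\rceil$ rows. These rows of $A$, and hence of $P$, have rank at most $a-1$.

*Columns.* Let $E$ be the random matrix whose rows are normalized to give $B$. Put

$$\eta=\frac{\delta^{4/l}}{144L},\qquad k=\lceil l/2\rceil-R\ge l/4 .$$

Fix a set $J$ of $\lceil l/2\rceil$ columns and one row of the submatrix $E_J$. Condition on the other rows, and project the chosen row onto a $k$-dimensional subspace orthogonal to them.

A $k$-dimensional ball of radius $\eta\sqrt k$ has volume at most $(\sqrt{2\pi e}\,\eta)^k$. So the chosen row lies within distance $\eta\sqrt k$ of the span of the others with probability at most

$$(6L\eta)^k\le\delta\,24^{-l/4}.$$

A union bound over the rows and the sets $J$ gives total probability at most

$$R\,2^l\,\delta\,24^{-l/4}=\delta R(2/3)^{l/4}\le\delta R(2/3)^R\le\delta .$$

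Assume that none of these events occurs. Every unit vector $\xi\in\mathbb R^R$ has a coordinate of size at least $R^{-1/2}$, so $\|\xi^\top E_J\|\ge\eta\sqrt{k/R}$. The row sums of $E$ are at most $l$. Hence

$$\|\xi^\top B_J\|\ge\frac{\eta}{2\sqrt{Rl}}=\frac\gamma\sigma$$

for every unit vector $\xi$. It follows that, for every $J$, the $a$-th singular value of $AB_J$ is at least $\gamma$.

*Sampling.* Let $Z_i=e_{x_i}e_{y_i}^\top-P^*$. Then $\|Z_i\|\le2$. The matrices $\mathbb EZ_iZ_i^\top$ and $\mathbb EZ_i^\top Z_i$ are dominated by the diagonal matrices of the two marginals. Apply Bernstein's inequality with $b=2$, $v=m\mu$ and $w=m\gamma/8$. This gives

$$\Pr\big(\|\hat P-P^*\|\ge\gamma/8\big)\le(n+l)\exp\left(-\frac{m\gamma^2/128}{\mu+\gamma/12}\right)\le\delta .$$

Outside this event, $\|\hat P-P\|\le\gamma/4$. Every singular value of every submatrix then moves by at most $\gamma/4$. Since $\gamma/4\le\tau\le\gamma/2$, we obtain $T_X\le a-1$ and $T_Y\ge a$. $\square$

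## G Proof of Corollary 1

By Theorem 2, we only have to decide saturation.

*(a)* The matrix $A$ is block diagonal, with one unrestricted block of $K$ columns for each fibre.

If $K<\min(s,l)$, the largest block has generic rank $K$, and another block has generic rank at least one. So $\rho(M)\ge K+1$. Any $K+1$ rows of the largest block are dependent, and $(\ast)$ applies.

If $K\ge\min(s,l)$, the rows of any real $n\times l$ matrix that belong to one fibre have rank at most $K$. Factoring the fibres separately shows that $V(M)=\mathbb R^{n\times l}$. Thus $M$ is saturated.

*(b)* The absence of such a set $S$ is the Hall-type condition known from MDS codes with constrained generator matrices [Dau et al., 2014]. Here $\rho(M)$ equals the generic rank $a$ of $A$.

Suppose that $S$ exists. If $a=R$, any $\min(|S|,R)$ rows from $S$ are dependent, and $(\ast)$ applies.

If $a<R$, König's theorem covers the free entries of $A$ by $c$ rows and $t$ columns, with $c+t=a$. Every column has a free entry and $t<R$, so $c\ge1$. The other $n-c>t$ rows are supported in $t$ columns. Hence $t+1\le a$ of them are dependent, and $(\ast)$ applies again.

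Suppose that no such $S$ exists. By Hall's theorem, any $R$ rows of a generic $A$ are independent. Fix such an $A$. The rows in which column $h$ has prescribed zeros are all orthogonal to $e_h$. So there are fewer than $R$ of them, and they are independent.

Let $\tilde A$ be any real matrix near $A$. Project $e_h$ onto the common kernel of the same rows of $\tilde A$, and let $T$ be the matrix with these projections as columns. Then $T$ is close to the identity, and $\tilde AT$ has the prescribed zeros. Therefore

$$\tilde AB=(\tilde AT)(T^{-1}B)\in V(M)$$

for all real $B$ and all $\tilde A$ in an open set. Hence $V(M)=\mathcal V_R$, and $M$ is saturated. $\square$
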